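\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand{\labelenumi}{\rm (\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\uh}{\underline{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Generic linear convergence of doubly relaxed forward-Douglas--Rachford splitting without the Kurdyka--{\L}ojasiewicz property}
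\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the doubly relaxed forward-Douglas--Rachford splitting for minimizing the sum of two smooth functions, a lower semicontinuous function, and a concave function. Its linear convergence is known when a merit function has Kurdyka--{\L}ojasiewicz (KL) exponent $1/2$. We prove that, for almost every linear perturbation of the objective, all bounded sequences of the algorithm converge linearly, with no KL assumption. It suffices that one of the two nonsmooth terms has a weak stratification property, which every semialgebraic function has. Nothing more is asked of the other three functions. This condition cannot be dropped: without it, convergence can be arbitrarily slow for a set of perturbations of positive measure, even if the objective is strongly convex. Under a KL exponent $\lambda>1/2$, we also improve the known rate of the objective values from $n^{-(1-\lambda)/(2\lambda-1)}$ to the optimal $n^{-1/(2\lambda-1)}$.
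\end{abstract}

{\small\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 90C31, 49J52, 65K05.}

\section{Introduction}

We study the problem
\begin{align}\label{eq:prob}
\min_{x\in\R^d} F(x):=f(x)+g(x)+\bar h(x)-\uh(x),
\end{align}
where $f,\bar h\colon\R^d\to\R$ have Lipschitz continuous gradients, $g\colon\R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\uh\colon\R^d\to\R$ is convex. Together with $F$, we consider its \emph{tilts} $F_a:=F-\ip{a}{\cdot}$, $a\in\R^d$, which have the same form.

If $\uh\equiv0$, the standard splitting methods for \eqref{eq:prob} are those of Douglas--Rachford, Peaceman--Rachford, and Davis--Yin. Their convergence on nonconvex problems was proved in \cite{LP16,LLP17,BZ21}, and tight stepsize bounds for two functions were found in \cite{TP20}. If $f\equiv0$, then \eqref{eq:prob} is a generalized difference-of-convex (DC) program. For proximal DC methods, convergence of the whole sequence was first obtained with a smooth $\uh$ \cite{AN17,WCP18}. Liu, Pong, and Takeda \cite{LPT19} removed this restriction by placing the conjugate of $\uh$ in the merit function.

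For the full problem, Dao, Pham, and Tung \cite{DPT24} introduced the \emph{doubly relaxed forward-Douglas--Rachford splitting} (DRFDR). Their main result \cite[Theorem~3.10]{DPT24} assumes that $F$ is coercive and that a merit function $\mathcal L$ on $\R^{5d}$ has the Kurdyka--{\L}ojasiewicz (KL) property. It gives convergence of the iterates, with a linear rate if the KL exponent is at most $1/2$. Alcantara, Lee, and Takeda \cite{ALT24} obtained larger stepsizes for a closely related method, and Atenas and Solodov \cite{AS26} treated less regular functions by means of vanishing stepsizes. The guarantees in these two works are subsequential. A linear rate thus rests on a KL exponent. This exponent has been computed for particular models \cite{LP18,LPT19}, but the KL property itself can fail once a single term of \eqref{eq:prob} is a general smooth or convex function.

Another route is to show that degenerate instances are rare. For smooth programs, this follows from Sard's theorem \cite{SR79}; see also \cite{CC26} for recent smoothed complexity bounds. For a single convex or lower-$C^2$ function, one can use the Lipschitz parametrization of the graph of its subdifferential \cite{Min62,Mig76,DL11}. Drusvyatskiy, Ioffe, and Lewis \cite{DIL16} proved generic nondegeneracy for composite problems in which all data are semialgebraic, and they translate the argument of a nonsmooth term in addition to tilting. These results do not cover \eqref{eq:prob}. Its two nonsmooth terms have opposite signs and usually share their kinks, as in $\|\cdot\|_1-\|\cdot\|$, and a tilt does not move the kinks apart.

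In this work, we improve \cite[Theorem~3.10]{DPT24} as follows. The algorithm is unchanged, and all parameters allowed there are allowed here.
\begin{enumerate}
\item Suppose that \emph{one} of $g$ and $\uh$ is quadratically stratifiable (Definition~\ref{d:strat}), for instance semialgebraic or a maximum of finitely many functions with Lipschitz gradients. Then, for almost every $a$, every bounded DRFDR sequence for $F_a$ converges linearly (Theorem~\ref{t:generic}). No KL property is assumed. One null set serves all parameters, starting points, and choices of subgradients and proximal points.
\item Without this hypothesis, there is no generic rate at all, even for a strongly convex $F$ on $\R^2$ (Theorem~\ref{t:slow}).
\item For every fixed problem in which $\mathcal L$ has KL exponent $\lambda>1/2$, the objective values converge at the rate $n^{-1/(2\lambda-1)}$ instead of $n^{-(1-\lambda)/(2\lambda-1)}$, and this is optimal (Remark~\ref{r:rates}).
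\end{enumerate}
The main tool is a generic error bound for differences of convex functions (Proposition~\ref{p:EB}). Along a stratum, its proof uses Minty's parametrization and Sard's theorem for Lipschitz maps. Across the stratum, it uses a theorem on pairs of convex bodies that goes back to Ewald, Larman, and Rogers \cite{ELR70} and was applied to DC functions in \cite{PZ07,FPR17}. A density argument joins the two estimates.

The next two examples are covered by (i), although their objectives need not be definable in any o-minimal structure.

\begin{example}[Constrained sparse estimation]
Let $C\subseteq\R^d$ be any nonempty compact set and let $\rho>0$. Let $f$ be any loss with Lipschitz gradient, such as an expected Huber loss under an arbitrary data distribution with finite second moments. The problem
\begin{align*}
\min_{x\in C}\ f(x)+\rho(\|x\|_1-\|x\|)
\end{align*}
has the form \eqref{eq:prob} with $g=\rho\|\cdot\|_1+\iota_C$, $\bar h\equiv0$, and $\uh=\rho\|\cdot\|$, where $\iota_C$ is the indicator function of $C$. Since $\uh$ is semialgebraic, the DRFDR converges linearly for almost every tilt.
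\end{example}

\begin{example}[Denoising with a set of models]
Let $C\subseteq\R^d$ be any nonempty closed set, let $\rho_1,\rho_2>0$, and consider
\begin{align*}
\min_{x\in\R^d}\ \frac12\|x-a\|^2+\rho_1\|x\|_1+\frac{\rho_2}{2}\dist(x,C)^2.
\end{align*}
Up to a constant, the objective is $F_a$ with $f=\frac12\|\cdot\|^2$, $g=\rho_1\|\cdot\|_1$, $\bar h=\frac{\rho_2}{2}\|\cdot\|^2$, and $\uh=\rho_2\sup_{c\in C}(\ip{c}{\cdot}-\frac12\|c\|^2)$. Now $g$ is semialgebraic and the tilt is the observation itself. Hence, for every $C$ and almost every observation, the DRFDR converges linearly from every starting point.
\end{example}

Section~\ref{sec:prelim} collects definitions and the results that we quote. The convergence theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} shows their sharpness, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

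Throughout, ``null'' and ``almost every'' refer to Lebesgue measure. We write $\psi^*$ for the conjugate of a proper function $\psi$, $\partial\psi$ for its limiting subdifferential, and $\prox_{\gamma\psi}(x)$ for the set of minimizers of $\psi+\frac1{2\gamma}\|\cdot-x\|^2$. The function $\psi$ is \emph{$\alpha$-convex} if $\psi-\frac\alpha2\|\cdot\|^2$ is convex. It has \emph{KL exponent} $\lambda\in[0,1)$ if, for each $\overline w\in\dom\partial\psi$, there are $C,\varepsilon>0$ such that $(\psi(w)-\psi(\overline w))^\lambda\le C\dist(0,\partial\psi(w))$ whenever $\|w-\overline w\|\le\varepsilon$ and $0<\psi(w)-\psi(\overline w)<\varepsilon$.

For a proper, possibly nonconvex function $\psi$, $y\in\dom\psi$, and $\delta\ge0$, set
\begin{align*}
\partial_\delta\psi(y):=\{u\in\R^d:\ \psi(x)\ge\psi(y)+\ip{u}{x-y}-\delta\text{ for all }x\in\R^d\},
\end{align*}
and set $\partial_\delta\psi(y):=\varnothing$ if $y\notin\dom\psi$. Adding two such inequalities gives
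\begin{align}\label{eq:mono}
\ip{u-u_1}{y-y_1}\ge-\delta\quad\text{for all }u\in\partial_\delta\psi(y),\ u_1\in\partial_0\psi(y_1).
\end{align}
If $\psi$ is finite and convex, then $\partial_0\psi=\partial\psi$, and the map $(y,\delta)\mapsto\partial_\delta\psi(y)$ has closed graph and is bounded on bounded sets.

A \emph{patch} is a subset of $\R^d$ that, in suitable orthonormal coordinates, equals $\{(s,\chi(s)):s\in\R^k\}$, where $0\le k\le d$ and $\chi\colon\R^k\to\R^{d-k}$ has a bounded and Lipschitz continuous derivative. Singletons and $\R^d$ are patches. By a \emph{manifold} we mean an embedded submanifold of class $C^1$ with locally Lipschitz derivatives. A cutoff of a local graph representation shows that a manifold coincides with a patch near each of its points. By the Lindel\"of property, countably many patches suffice.

\begin{definition}\label{d:strat}
A proper function $\psi$ is \emph{quadratically bounded at $\overline x$ along a set $M$} if $\overline x\in M\cap\dom\psi$ and there are $\xi\in\R^d$ and $L\ge0$ such that
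\begin{align*}
\psi(x)\le\psi(\overline x)+\ip{\xi}{x-\overline x}+L\|x-\overline x\|^2\quad\text{for all }x\in M\text{ near }\overline x.
\end{align*}
It is \emph{quadratically stratifiable} if there is a countable family of patches such that, at each point of $\dom\psi$, it is quadratically bounded along some member of the family.
\end{definition}

The patches may overlap, and no compatibility between them is required.

\begin{proposition}\label{p:class}
The following functions are quadratically stratifiable:
\begin{enumerate}
\item\label{p:class1} every proper function definable in an o-minimal structure over the real field, and in particular every proper semialgebraic function;
\item\label{p:class2} every composition $\phi\circ\Phi$, where $\phi\colon\R^m\to\R$ is locally Lipschitz and definable, and $\Phi\colon\R^d\to\R^m$ is any map with locally Lipschitz derivative.
\end{enumerate}
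\end{proposition}
\begin{proof}
\ref{p:class1}: By $C^2$ cell decomposition \cite{DM96}, the domain is a finite union of $C^2$ manifolds on each of which the function is $C^2$.

\ref{p:class2}: By the same decomposition, $\R^m$ is a countable union of sets $N=\{z\in O:c(z)=0\}$, where $O$ is open, $c$ is a $C^2$ submersion on $O$, and $\phi|_N$ is $C^2$. For a set $I$ of indices, let $M_I$ consist of those $x\in\Phi^{-1}(O)$ at which the functions $c_i\circ\Phi$, $i\in I$, vanish and have linearly independent gradients. This gives countably many manifolds.

Let $\Phi(\overline x)\in N$ and choose $I$ maximal with $\overline x\in M_I$. Then every $\nabla(c_i\circ\Phi)(\overline x)$ is normal to $M_I$, so $c(\Phi(x))=O(\|x-\overline x\|^2)$ for $x\in M_I$ near $\overline x$. Since $c$ is a submersion, $\Phi(x)$ is within $O(\|x-\overline x\|^2)$ of some $z\in N$. With $\xi$ the gradient of $\phi|_N$ at $\Phi(\overline x)$, we obtain
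\begin{align*}
\phi(\Phi(x))=\phi(z)+O(\|x-\overline x\|^2)=\phi(\Phi(\overline x))+\ip{D\Phi(\overline x)^\top\xi}{x-\overline x}+O(\|x-\overline x\|^2),
\end{align*}
as required.
\end{proof}

We finish with two results from geometric measure theory. The first follows from Rademacher's theorem, the area formula, and the fact that locally Lipschitz maps from $\R^d$ to $\R^d$ send null sets to null sets; see \cite[Chapters~2 and~3]{EG15}.

\begin{lemma}\label{l:Sard}
Let $\Psi\colon\R^d\to\R^d$ be locally Lipschitz and let $E\subseteq\R^d$ be null. Then, for almost every $a$, each point of $\Psi^{-1}(a)$ lies outside $E$, and $\Psi$ has an invertible derivative there.
\end{lemma}

For nonempty compact convex sets $P,Q\subseteq\R^m$ with support functions $\sigma_P,\sigma_Q$, let
\begin{align*}
\Sigma(P,Q):=\{u-v:\ u\in P,\ v\in Q,\ \ip{u}{\xi}=\sigma_P(\xi),\ \ip{v}{\xi}=\sigma_Q(\xi)\text{ for some unit vector }\xi\}.
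\end{align*}
By \cite[Lemma~3.2]{FPR17}, which refines \cite{ELR70}, the set of the pairs $(u-v,\xi)$ occurring here has finite $(m-1)$-dimensional upper Minkowski content. We only need the following consequence.

\begin{lemma}\label{l:ELR}
The set $\Sigma(P,Q)$ is null in $\R^m$.
\end{lemma}

\section{Convergence of doubly relaxed forward-Douglas--Rachford splitting}\label{sec:main}

We first recall the method of \cite{DPT24}. It is written for $F_a$, that is, with $g-\ip{a}{\cdot}$ in place of $g$. The original problem corresponds to $a=0$.

\begin{algorithm}[DRFDR for $F_a$]\label{algo}\leavevmode
\begin{description}
\item[$\triangleright$ Step 1.] Choose $y_0,z_0\in\R^d$ and $\gamma,\theta,\eta>0$. Set $n=0$.
\item[$\triangleright$ Step 2.] Pick $y_n^*\in\partial\uh(y_n)$ and
\begin{align*}
\left\{\begin{aligned}
&x_{n+1}\in\prox_{\gamma f}(z_n),\\
&y_{n+1}\in\prox_{\theta\gamma g}\big((\theta+1)x_{n+1}-\theta z_n-\theta\gamma\nabla\bar h(x_{n+1})+\theta\gamma(y_n^*+a)\big),\\
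&z_{n+1}=z_n+\eta(y_{n+1}-x_{n+1}).
\end{aligned}\right.
\end{align*}
\item[$\triangleright$ Step 3.] Increase $n$ by one and return to Step 2.
\end{description}
\end{algorithm}

The following assumption is that of \cite{DPT24} and is in force throughout this section.

\begin{assumption}[Standing assumptions]\label{a:standing}
The function $f$ is $\alpha$-convex with $\kappa$-Lipschitz gradient, where $|\alpha|\le\kappa$. The function $\bar h$ has $\ell$-Lipschitz gradient, $g$ is proper and lower semicontinuous, and $\uh$ is finite and convex.
\end{assumption}

Put $\tau:=\theta\gamma$ and
\begin{align*}
K:=\tfrac1{2\tau}\|\cdot\|^2-f-\bar h,\qquad G:=g+\tfrac1{2\tau}\|\cdot\|^2,\qquad H:=\uh+K,
\end{align*}
so that $F=G-H$. Let $D(y,x):=K(y)-K(x)-\ip{\nabla K(x)}{y-x}$. We call $(\gamma,\theta,\eta)$ \emph{admissible} if $\mu:=\frac1\tau-\kappa-\ell>0$ and there is $c>0$ such that
\begin{align}\label{eq:adm}
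D(y,x')\le D(y,x)-c\|x'-x\|^2\quad\text{whenever}\quad\eta(y-x)=x'-x+\gamma(\nabla f(x')-\nabla f(x)).
\end{align}
When $\mu>0$, the functions $K$ and $H$ are $\mu$-convex and $0\le D(y,x)\le\frac1\tau\|y-x\|^2$. The next lemma is essentially the computation in \cite[Lemma~3.6]{DPT24}.

\begin{lemma}\label{l:adm}
The parameters are admissible if $\theta\le1$, $\theta\gamma(\kappa+\ell)<1$, and
\begin{align*}
\varphi(\gamma):=2\theta\kappa(\kappa+\ell)\gamma^2-\big((\eta\theta+2-2\theta)\alpha-(\eta+2|\eta-1|)\theta\ell\big)\gamma+\eta-2<0.
\end{align*}
\end{lemma}
\begin{proof}
Let $r:=x'-x$ and $p:=\nabla f(x')-\nabla f(x)$, so that $\eta(y-x)=r+\gamma p$ and $\eta(y-x')=(1-\eta)r+\gamma p$. Then $D(y,x')-D(y,x)$ is the sum of the left-hand sides of
\begin{align*}
f(x')-f(x)-\ip{\nabla f(x')}{r}+\ip{p}{y-x}&\le-\tfrac\alpha2\|r\|^2+\tfrac1\eta\ip pr+\tfrac{\gamma\kappa^2}\eta\|r\|^2,\\
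\bar h(x')-\bar h(x)-\ip{\nabla\bar h(x)}{r}+\ip{\nabla\bar h(x')-\nabla\bar h(x)}{y-x'}&\le\Big(\tfrac\ell2+\tfrac{\ell(|\eta-1|+\gamma\kappa)}\eta\Big)\|r\|^2,\\
\tfrac1{2\theta\gamma}\big(\|y-x'\|^2-\|y-x\|^2\big)&=\tfrac{\eta-2}{2\eta\theta\gamma}\|r\|^2-\tfrac1{\eta\theta}\ip pr.
\end{align*}
The total coefficient of $\ip pr$ is nonpositive, and $\ip pr\ge\alpha\|r\|^2$. Hence \eqref{eq:adm} holds with $c=-\varphi(\gamma)/(2\eta\theta\gamma)$.
\end{proof}

\begin{remark}[Range of the parameters]
All parameters allowed in \cite[Theorems~3.8 and~3.10]{DPT24} are admissible. If $(\eta-1)\ell\ge0$, then $\varphi$ is the polynomial used there, and both inequalities of Lemma~\ref{l:adm} follow from \cite[Remark~3.7]{DPT24}. In the only remaining case, $\kappa=0$, $\eta<1$, and $\theta\gamma\ell<1$, so $\varphi(\gamma)=(2-\eta)(\theta\gamma\ell-1)<0$.
\end{remark}

From now on, the parameters are admissible. For $\delta\ge0$, we say that $y$ is \emph{$\delta$-critical for $F_a$} if
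\begin{align*}
a\in\partial_0G(y)-\partial_\delta H(y).
\end{align*}
A $0$-critical point is stationary in the sense of \cite{DPT24}, namely $a\in\partial(f+g+\bar h)(y)-\partial\uh(y)$. This is because $\partial_0G(y)\subseteq\partial g(y)+y/\tau$ and $\partial H(y)=\partial\uh(y)+\nabla K(y)$.

\begin{lemma}\label{l:closed}
If $y_j$ is $\delta_j$-critical for $F_a$, $y_j\to\overline y$, and $\delta_j\to0$, then $\overline y$ is $0$-critical and $F_a(y_j)\to F_a(\overline y)$.
\end{lemma}
\begin{proof}
Take $u_j\in\partial_0G(y_j)$ with $u_j-a\in\partial_{\delta_j}H(y_j)$. The sequence $(u_j)$ is bounded, and each of its cluster points $\overline u$ satisfies $\overline u-a\in\partial H(\overline y)$. From $G(x)\ge G(y_j)+\ip{u_j}{x-y_j}$ and lower semicontinuity, we get $\overline y\in\dom G$ and $\overline u\in\partial_0G(\overline y)$. The choice $x=\overline y$ gives $\limsup G(y_j)\le G(\overline y)$, so $G(y_j)\to G(\overline y)$.
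\end{proof}

Let $(x_n,y_n,z_n,y^*_{n-1})_{n\ge1}$ be generated by Algorithm~\ref{algo}. The Lyapunov sequence of \cite{DPT24} can be written as $L_n:=F_a(y_n)+e_n$, where
\begin{align*}
e_n:=D(y_n,x_n)+b_n,\qquad b_n:=\uh(y_n)-\uh(y_{n-1})-\ip{y^*_{n-1}}{y_n-y_{n-1}}\ge0.
\end{align*}
Set $\Delta_n:=L_n-L_{n+1}$. Unlike \cite{DPT24}, we keep the term $b_n$ in the decrease estimate.

\begin{lemma}[Sufficient decrease]\label{l:decrease}
There is $C_0>0$ such that the following hold:
\begin{enumerate}
\item\label{l:d1} For all $n\ge1$, $\Delta_n\ge b_n+c\|x_{n+1}-x_n\|^2$.
\item\label{l:d2} For all $n\ge1$, $0\le e_n\le C_0\Delta_n$ and $y_n$ is $C_0\Delta_n$-critical for $F_a$.
\item\label{l:d3} If $(y_n)$ is bounded, which is the case when $F_a$ is coercive, then $y_n-x_n\to0$, and every cluster point $\overline y$ of $(y_n)$ is $0$-critical and satisfies $L_n\downarrow F_a(\overline y)$.
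\end{enumerate}
\end{lemma}
\begin{proof}
The $x$- and $z$-updates give
\begin{align}\label{eq:xz}
z_{n-1}=x_n+\gamma\nabla f(x_n),\qquad\eta(y_n-x_n)=x_{n+1}-x_n+\gamma(\nabla f(x_{n+1})-\nabla f(x_n)).
\end{align}
Consider the affine function
\begin{align*}
A_n(y):=K(x_n)+\ip{\nabla K(x_n)}{y-x_n}+\uh(y_{n-1})+\ip{y^*_{n-1}}{y-y_{n-1}},
\end{align*}
whose slope is $v_n:=\nabla K(x_n)+y^*_{n-1}$. We have $A_n\le H$ and $H(y_n)-A_n(y_n)=e_n$, so $v_n\in\partial_{e_n}H(y_n)$. By \eqref{eq:xz}, the $y$-update reads $y_n\in\prox_{\tau g}(\tau(v_n+a))$. Thus $y_n$ minimizes $G-A_n-\ip a\cdot$, and the minimal value is $L_n$. In particular, $v_n+a\in\partial_0G(y_n)$, and $y_n$ is $e_n$-critical.

\ref{l:d1}: Evaluating $G-A_{n+1}-\ip a\cdot$ at $y_n$ gives $L_{n+1}\le F_a(y_n)+D(y_n,x_{n+1})$. Now apply \eqref{eq:adm} and \eqref{eq:xz}.

\ref{l:d2}: By \eqref{eq:xz}, $\|y_n-x_n\|\le\frac{1+\gamma\kappa}\eta\|x_{n+1}-x_n\|$. So we can take $C_0:=\max\{1,(1+\gamma\kappa)^2/(c\tau\eta^2)\}$.

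\ref{l:d3}: We have $F_a(y_n)\le L_n\le L_1$, which gives boundedness in the coercive case. If $(y_n)$ is bounded, then $(F_a(y_n))$ is bounded below by lower semicontinuity. Hence $(L_n)$ converges, and $\Delta_n$, $e_n$, and $y_n-x_n$ tend to $0$. Lemma~\ref{l:closed} gives the rest.
\end{proof}

Let $\lambda\in[\frac12,1)$. We say that $F_a$ has an \emph{error bound of order $\lambda$} at a $0$-critical point $\overline y$ if there are $C,\varepsilon>0$ such that
\begin{align}\label{eq:EB}
F_a(y)-F_a(\overline y)\le C\delta^{1/(2\lambda)}\quad\text{whenever $y$ is $\delta$-critical, $\|y-\overline y\|\le\varepsilon$, and $0\le\delta\le\varepsilon$.}
\end{align}
This condition takes the place of the KL inequality in the argument of Attouch and Bolte \cite{AB09}.

\begin{theorem}[Full sequential convergence]\label{t:full}
Suppose that $(y_n)$ is bounded and that $F_a$ has an error bound of order $\lambda$ at one of its cluster points $\overline y$. Then $w_n:=(x_n,y_n,z_n)$ satisfies $\sum_n\|w_{n+1}-w_n\|<+\infty$ and converges to $\overline w:=(\overline y,\overline y,\overline y+\gamma\nabla f(\overline y))$. Moreover, there is $\Gamma>0$ such that the following hold for all $n\ge1$:
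\begin{enumerate}
\item {\rm(Linear convergence)} If $\lambda=\frac12$, then $\|w_n-\overline w\|\le\Gamma\rho^{n/2}$ and $|F_a(y_n)-F_a(\overline y)|\le\Gamma\rho^n$, for a constant $\rho\in(0,1)$.
\item {\rm(Sublinear convergence)} If $\lambda>\frac12$, then $\|w_n-\overline w\|\le\Gamma n^{-\frac{1-\lambda}{2\lambda-1}}$ and $|F_a(y_n)-F_a(\overline y)|\le\Gamma n^{-\frac1{2\lambda-1}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E_n:=L_n-F_a(\overline y)$, so that $E_n\downarrow0$ and $\Delta_n\le E_n$. For all large $n$, we have $\|y_n-x_n\|\le\varepsilon/2$ and $C_0\Delta_n\le\min\{\varepsilon,1\}$. If such an $n$ also satisfies $\|x_n-\overline y\|\le\varepsilon/2$, then \eqref{eq:EB} and Lemma~\ref{l:decrease}\ref{l:d2} give $E_n\le(C+1)(C_0\Delta_n)^{1/(2\lambda)}$. Thus
\begin{align}\label{eq:rec}
E_n^{2\lambda}\le C_1\Delta_n
\end{align}
for a constant $C_1>1$. If $\Delta_n>0$, concavity yields $E_n^{1-\lambda}-E_{n+1}^{1-\lambda}\ge(1-\lambda)E_n^{-\lambda}\Delta_n\ge(1-\lambda)\sqrt{\Delta_n/C_1}$. Hence, for a constant $C_2$,
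\begin{align}\label{eq:step}
\|x_{n+1}-x_n\|\le\sqrt{\Delta_n/c}\le C_2(E_n^{1-\lambda}-E_{n+1}^{1-\lambda}),
\end{align}
and this also holds if $\Delta_n=0$.

Choose a large $n_0$ with $\|x_{n_0}-\overline y\|+C_2E_{n_0}^{1-\lambda}\le\varepsilon/2$. By induction, $\|x_n-\overline y\|\le\varepsilon/2$, \eqref{eq:rec}, and \eqref{eq:step} hold for all $n\ge n_0$. So $(x_n)$ has finite length, converges to $\overline y$, and satisfies $\|x_n-\overline y\|\le C_2E_n^{1-\lambda}$ for $n\ge n_0$. By \eqref{eq:xz}, $w_n$ is a Lipschitz function of $(x_n,x_{n+1})$. Therefore $(w_n)$ has finite length, and
\begin{align*}
\|w_n-\overline w\|=O(E_n^{1-\lambda}),\qquad|F_a(y_n)-F_a(\overline y)|=|E_n-e_n|\le(1+C_0)E_n.
\end{align*}
If $\lambda=\frac12$, then \eqref{eq:rec} gives $E_{n+1}\le(1-1/C_1)E_n$. If $\lambda>\frac12$ and $E_{n+1}>0$, then convexity and \eqref{eq:rec} give $E_{n+1}^{1-2\lambda}-E_n^{1-2\lambda}\ge(2\lambda-1)E_n^{-2\lambda}\Delta_n\ge(2\lambda-1)/C_1$. Hence $E_n=O(n^{-1/(2\lambda-1)})$.
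\end{proof}

The error bound follows from the hypothesis under which rates are derived in \cite{DPT24}. The merit function used there is
\begin{align*}
\mathcal L(x,y,z,u,v):={}&f(x)+g(y)-\ip ay+\bar h(x)+\ip u{y-x}+\uh^*(v)-\ip vy\\
&+\tfrac1\gamma\ip{z-x}{y-x}-\tfrac{2\eta\theta-1}{2\theta\gamma}\|y-x\|^2.
\end{align*}

\begin{proposition}\label{p:KL}
If $\mathcal L$ has KL exponent $\lambda\in[\frac12,1)$, then $F_a$ has an error bound of order $\lambda$ at every $0$-critical point.
\end{proposition}
\begin{proof}
Let $\xi\in\partial_\delta H(y)$ with $\xi+a\in\partial_0G(y)$. Since $H$ is strongly convex, $\xi=\nabla K(x)+v$ for some $x$ and some $v\in\partial\uh(x)$. The number $e:=H(y)-H(x)-\ip\xi{y-x}$ satisfies $\frac\mu2\|y-x\|^2\le e\le\delta$. Put $r:=y-x$ and $\omega:=(x,y,x+\gamma\nabla f(x)+\eta r,\nabla\bar h(x),v)$. Using $\uh^*(v)=\ip vx-\uh(x)$, $x\in\partial\uh^*(v)$, and $\xi+a-y/\tau\in\partial g(y)$, we find
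\begin{align*}
\mathcal L(\omega)=F_a(y)+e,\qquad\Big(\tfrac{\eta\theta-\theta-1}{\theta\gamma}r,\ -\tfrac\eta\gamma r,\ \tfrac1\gamma r,\ r,\ -r\Big)\in\partial\mathcal L(\omega).
\end{align*}
So $\dist(0,\partial\mathcal L(\omega))=O(\sqrt\delta)$.

If \eqref{eq:EB} fails at $\overline y$, there are $\delta_j$-critical points $y_j\to\overline y$ with $\delta_j\to0$ and $F_a(y_j)-F_a(\overline y)>j\delta_j^{1/(2\lambda)}$. Along a subsequence, the associated points $\omega_j$ converge to some $\overline\omega$ whose last component lies in $\partial\uh(\overline y)$. Then $\mathcal L(\overline\omega)=F_a(\overline y)$. By Lemma~\ref{l:closed}, $\mathcal L(\omega_j)\to\mathcal L(\overline\omega)$, and so $0\in\partial\mathcal L(\overline\omega)$. The KL inequality gives $0<F_a(y_j)-F_a(\overline y)\le\mathcal L(\omega_j)-\mathcal L(\overline\omega)=O(\delta_j^{1/(2\lambda)})$, a contradiction.
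\end{proof}

\begin{remark}[Faster rate of the objective values]\label{r:rates}
For $\lambda>\frac12$, \cite[Theorem~3.10]{DPT24} bounds the error in the objective by $O(n^{-(1-\lambda)/(2\lambda-1)})$. Under the same hypotheses, Theorem~\ref{t:full} and Proposition~\ref{p:KL} give $O(n^{-1/(2\lambda-1)})$. This is the rate familiar from monotone descent methods, although $(F_a(y_n))$ need not be monotone. It is attained in Section~\ref{sec:power}.
\end{remark}

We come to the key step. It concerns two arbitrary Lipschitz convex functions and does not involve the algorithm.

\begin{proposition}[Generic error bound]\label{p:EB}
Let $U,V\colon\R^d\to\R$ be convex and Lipschitz, let $M$ be a patch, and write $W_a:=U-V-\ip a\cdot$. Then almost every $a\in\R^d$ has the following property. If $a\in\partial U(\overline y)-\partial V(\overline y)$ and $V$ is quadratically bounded at $\overline y$ along $M$, then there are $C,\varepsilon>0$ such that
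\begin{align}\label{eq:GEB}
\|y-\overline y\|^2+\dist(y,M)+|W_a(y)-W_a(\overline y)|\le C\delta
\end{align}
whenever $a\in\partial_\delta U(y)-\partial_\delta V(y)$, $\|y-\overline y\|\le\varepsilon$, and $0\le\delta\le\varepsilon$.
\end{proposition}
\begin{proof}
Let $M$ be the graph of $\chi\colon\R^k\to\R^{d-k}$, and split vectors as $a=(a',a'')\in\R^k\times\R^{d-k}$. The cases $k=0$ and $k=d$ are included, with $\R^0$ a point of measure one.

\emph{Step 1: Flattening $M$.} Let $R>0$ be a Lipschitz constant of $U$ and $V$, and let $\nu$ be one of $D\chi$. Define
\begin{align*}
\hat U(s,t):=U(s,t+\chi(s))+\tfrac{R\nu}2\|s\|^2,\qquad U_0:=\hat U(\cdot,0),
\end{align*}
and define $\hat V$ and $V_0$ in the same way. Let $y=(s,t+\chi(s))$. Each $\xi\in\partial_\delta U(y)$ has $\|\xi\|\le R$, and $\|\chi(s_1)-\chi(s)-D\chi(s)(s_1-s)\|\le\frac\nu2\|s_1-s\|^2$ for all $s_1$. It follows that
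\begin{align*}
\big(\xi'+D\chi(s)^\top\xi''+R\nu s,\ \xi''\big)\in\partial_\delta\hat U(s,t).
\end{align*}
Taking $\delta=0$ shows that $\hat U$ is convex. The same applies to $\hat V$. If $a\in\partial_\delta U(y)-\partial_\delta V(y)$, we therefore obtain $u\in\partial_\delta\hat U(s,t)$ and $v\in\partial_\delta\hat V(s,t)$ with
\begin{align}\label{eq:flat}
u'-v'-D\chi(s)^\top a''=a',\qquad u''-v''=a'',\qquad\|u''\|,\|v''\|\le R.
\end{align}
Since $\hat U$ and $\hat V$ are $R$-Lipschitz in $t$,
\begin{align}\label{eq:restrict}
u'\in\partial_eU_0(s)\quad\text{and}\quad v'\in\partial_eV_0(s),\qquad\text{where }e:=\delta+2R\|t\|.
\end{align}

For an integer $L\ge1$, let $S_L$ be the set of those $s_0$ at which $V_0$ is differentiable and
\begin{align*}
V_0(s)\le V_0(s_0)+\ip{\nabla V_0(s_0)}{s-s_0}+L\|s-s_0\|^2\quad\text{for all }s\in\R^k.
\end{align*}
A convex function touched from above by a quadratic is differentiable at the point of contact. Hence $S_L$ is closed. Since $V_0$ grows at most quadratically, it also follows that if $V$ is quadratically bounded at $(s_0,\chi(s_0))$ along $M$, then $s_0\in S_L$ for some $L$. We claim that
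\begin{align}\label{eq:calm}
\|q-\nabla V_0(s_0)\|\le(4L+1)\big(\|s-s_0\|+\sqrt e\big)\quad\text{for all }s_0\in S_L,\ e\ge0,\ q\in\partial_eV_0(s).
\end{align}
Indeed, $V_0(s+\xi)\ge V_0(s_0)+\ip{\nabla V_0(s_0)}{s-s_0}+\ip q\xi-e$ for all $\xi$. Comparing with the upper bound gives $\ip{q-\nabla V_0(s_0)}\xi\le e+L(\|s-s_0\|+\|\xi\|)^2$. Now maximize over $\|\xi\|=\|s-s_0\|+\sqrt e$; if this number is zero, the claim is clear. In particular, $\nabla V_0$ is Lipschitz on $S_L$.

\emph{Step 2: The exceptional set.} Fix $L$, and let $N\colon\R^k\to\R^k$ be a Lipschitz extension of $\nabla V_0|_{S_L}$. Let $J:=\prox_{U_0}$. This map is nonexpansive, and $s=Jp$ if and only if $p-s\in\partial U_0(s)$. For $p$ in the closed set $J^{-1}(S_L)$, define
\begin{align*}
P(p):=\{w:\ (p-Jp,w)\in\partial\hat U(Jp,0)\},\qquad Q(p):=\{w:\ (N(Jp),w)\in\partial\hat V(Jp,0)\}.
\end{align*}
These sets are nonempty by the chain rule \cite[Theorem~23.9]{Roc70}. They are compact, convex, and contained in the ball of radius $R$, and the maps $P$ and $Q$ have closed graphs. Thus $\sigma_{P(p)}(\xi)$ and $\sigma_{Q(p)}(\xi)$ are upper semicontinuous in $p$ and $R$-Lipschitz in $\xi$. Apply Lusin's theorem with $\xi$ running through a countable dense set. It shows that $J^{-1}(S_L)$ is the union of a null set and countably many compact sets $Z_i$ such that both functions are jointly continuous on each $Z_i\times\R^{d-k}$.

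By this continuity, the set $\{(p,b):p\in Z_i,\ b\in\Sigma(P(p),Q(p))\}$ is compact. By Lemma~\ref{l:ELR} and Fubini's theorem, it is null. Together with Lebesgue's density theorem, this shows that almost every $(p,b)\in J^{-1}(S_L)\times\R^{d-k}$ satisfies:
\begin{itemize}
\item[(a)] $p$ belongs to some $Z_i$ and is a density point of it;
\item[(b)] $b\notin\Sigma(P(p),Q(p))$.
\end{itemize}
Consider the locally Lipschitz map
\begin{align*}
\Psi(p,b):=\big(p-Jp-N(Jp)-D\chi(Jp)^\top b,\ b\big).
\end{align*}
By Lemma~\ref{l:Sard}, for $a$ outside a null set, every $(p,b)\in\Psi^{-1}(a)$ with $Jp\in S_L$ satisfies (a), (b), and
\begin{itemize}
\item[(c)] $\Psi$ has an invertible derivative at $(p,b)$.
\end{itemize}
Fix $a$ outside the union of these null sets over all $L$.

\emph{Step 3: The estimate along $M$.} Let $\overline y=(\overline s,\chi(\overline s))$ be as in the statement, and choose $L$ with $\overline s\in S_L$. By \eqref{eq:flat} and \eqref{eq:restrict} with $e=0$,
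\begin{align}\label{eq:ubar}
\overline u:=a'+N(\overline s)+D\chi(\overline s)^\top a''\in\partial U_0(\overline s).
\end{align}
Thus $\overline p:=\overline s+\overline u$ satisfies $J\overline p=\overline s$ and $\Psi(\overline p,a'')=a$. So (a)--(c) hold at $(\overline p,a'')$. Let $Z$ be the compact set given by (a).

It suffices to show that the left-hand side of \eqref{eq:GEB} is $O(\delta)$ along every sequence of pairs $(y,\delta)\to(\overline y,0)$ with $\delta>0$ and $a\in\partial_\delta U(y)-\partial_\delta V(y)$. Fix such a sequence, omit its index, and take $s,t,u,v,e$ as in Step 1. Then $s\to\overline s$, $t\to0$, and $e\to0$. By \eqref{eq:calm} and \eqref{eq:flat}, $v'\to N(\overline s)$ and $u'\to\overline u$. Hence $p:=s+u'\to\overline p$. Applying \eqref{eq:mono} to $u'\in\partial_eU_0(s)$ and $p-Jp\in\partial U_0(Jp)$ gives $\|s-Jp\|\le\sqrt e$.

Let $p_1$ be a point of $Z$ nearest to $p$. Since $\overline p$ is a density point, $\|p-p_1\|=o(\|p-\overline p\|)$. Put $s_1:=Jp_1\in S_L$ and $u_1:=p_1-s_1$. Then $\|s-s_1\|\le\sqrt e+\|p-p_1\|$ and
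\begin{align}\label{eq:minty}
u'-u_1=(p-p_1)-(s-s_1).
\end{align}
By this and \eqref{eq:calm}, both $\|u'-u_1\|$ and $\|v'-N(s_1)\|$ are $O(\sqrt e+\|p-p_1\|)$. In view of \eqref{eq:flat}, so is $\|\Psi(p_1,a'')-a\|$, and by (c), so is $\|p_1-\overline p\|$. Therefore $\|p-\overline p\|\le O(\sqrt e)+o(\|p-\overline p\|)$, that is, $\|p-\overline p\|=O(\sqrt e)$. We conclude that
\begin{align}\label{eq:tangent}
\|p-p_1\|=o(\sqrt e),\qquad\|s-\overline s\|+\|u'-\overline u\|+\|s-s_1\|+\|v'-N(s_1)\|=O(\sqrt e).
\end{align}

\emph{Step 4: The estimate across $M$.} We claim that $\|t\|=O(\delta)$. Otherwise, along a subsequence, $\delta=o(\|t\|)$ and hence $e=O(\|t\|)$. We may also assume that $t/\|t\|\to\xi$, $u''\to w_U$, and $v''\to w_V$. Passing to the limit in $u\in\partial_\delta\hat U(s,t)$, $v\in\partial_\delta\hat V(s,t)$, and \eqref{eq:flat} gives
\begin{align*}
w_U\in P(\overline p),\qquad w_V\in Q(\overline p),\qquad w_U-w_V=a''.
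\end{align*}
For every $w\in P(p_1)$, \eqref{eq:mono} yields $\ip{u'-u_1}{s-s_1}+\ip{u''-w}t\ge-\delta$. Maximizing $\ip wt$ and using \eqref{eq:minty} and \eqref{eq:tangent}, we get
\begin{align*}
\|s-s_1\|^2+\big(\sigma_{P(p_1)}(t)-\ip{u''}t\big)\le\delta+\|p-p_1\|\,\|s-s_1\|=o(\|t\|).
\end{align*}
Since $p_1\to\overline p$ within $Z$, the bracket divided by $\|t\|$ tends to $\sigma_{P(\overline p)}(\xi)-\ip{w_U}\xi$, which is nonnegative. It follows that
\begin{align*}
\ip{w_U}\xi=\sigma_{P(\overline p)}(\xi)\qquad\text{and}\qquad\|s-s_1\|^2=o(\|t\|).
\end{align*}
Now apply \eqref{eq:mono} to $\hat V$. With the last estimate and \eqref{eq:tangent},
\begin{align*}
\sigma_{Q(p_1)}(t)-\ip{v''}t\le\delta+\|v'-N(s_1)\|\,\|s-s_1\|=o(\|t\|).
\end{align*}
Hence $\ip{w_V}\xi=\sigma_{Q(\overline p)}(\xi)$. This means that $a''\in\Sigma(P(\overline p),Q(\overline p))$, which contradicts (b).

\emph{Step 5: Conclusion.} We now have $e=O(\delta)$. Thus $\dist(y,M)\le\|t\|=O(\delta)$ and, by \eqref{eq:tangent}, $\|y-\overline y\|^2=O(\delta)$. Moreover,
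\begin{align*}
W_a(y)=U_0(s)-V_0(s)-\ip{a'}s-\ip{a''}{\chi(s)}+O(\delta).
\end{align*}
By \eqref{eq:restrict} and \eqref{eq:tangent},
\begin{align*}
0\le U_0(s)-U_0(\overline s)-\ip{\overline u}{s-\overline s}\le\ip{u'-\overline u}{s-\overline s}+e=O(\delta).
\end{align*}
The first-order remainders of $V_0$ and $\chi$ at $\overline s$ are $O(\|s-\overline s\|^2)=O(\delta)$, and the first-order terms cancel by \eqref{eq:ubar}. Therefore $W_a(y)-W_a(\overline y)=O(\delta)$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Generic linear convergence]\label{t:generic}
Suppose that Assumption~\ref{a:standing} holds.
\begin{enumerate}
\item\label{t:g1} If $g$ or $\uh$ is quadratically stratifiable, then there is a null set $\mathcal N\subseteq\R^d$ with the following property. For every $a\notin\mathcal N$, all admissible parameters, and every sequence generated by Algorithm~\ref{algo} with $(y_n)$ bounded, there are $\overline y\in\R^d$, $\Gamma>0$, and $\rho\in(0,1)$ such that $a\in\partial(f+g+\bar h)(\overline y)-\partial\uh(\overline y)$ and, for all $n\ge1$,
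\begin{align*}
\|(x_n,y_n,z_n)-(\overline y,\overline y,\overline y+\gamma\nabla f(\overline y))\|\le\Gamma\rho^{n/2},\qquad|F_a(y_n)-F_a(\overline y)|\le\Gamma\rho^n.
\end{align*}
If $F_a$ is coercive, this applies to every sequence generated by the algorithm.
\item\label{t:g2} More generally, let $g$ and $\uh$ be arbitrary and let $\mathcal M$ be a countable family of patches. Then there is a null set $\mathcal N$ such that the same conclusion holds whenever $a\notin\mathcal N$, the parameters are admissible, and $(y_n)$ is bounded and has a cluster point at which $g$ or $\uh$ is quadratically bounded along some $M\in\mathcal M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Cluster points are $0$-critical and so lie in $\dom g$. Hence \ref{t:g1} follows from \ref{t:g2}.

To prove \ref{t:g2}, take a rational $\tau>0$ with $\tau(\kappa+\ell)<1$ and form $G$ and $H$ with this $\tau$. For an integer $R\ge1$, let
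\begin{align*}
G_R:=\sup_{\|u\|\le R}\big(\ip u\cdot-G^*(u)\big),\qquad H_R:=\sup_{\|v\|\le R}\big(\ip v\cdot-H^*(v)\big).
\end{align*}
Each of these is either identically $-\infty$ or convex and $R$-Lipschitz, and $G_R\le G$, $H_R\le H$. Whenever both are finite and $M\in\mathcal M$, Proposition~\ref{p:EB} gives a null set for $(U,V)=(G_R,H_R)$ and another for $(U,V)=(H_R,G_R)$. Let $\mathcal N$ be the union of all these sets and their reflections through the origin, over all $\tau$, $R$, and $M$.

Let $a\notin\mathcal N$ and let $\overline y$ and $M$ be as in \ref{t:g2}. By Theorem~\ref{t:full}, it suffices to prove \eqref{eq:EB} at $\overline y$ with $\lambda=\frac12$. Decreasing $\tau$ adds the same convex quadratic to $G$ and $H$, so $\delta$-critical points remain $\delta$-critical. In proving \eqref{eq:EB}, we may therefore assume that $\tau$ is rational.

Choose $R$ such that $\|v\|+\|a\|\le R$ for all $v\in\partial_1H(y)$ with $\|y-\overline y\|\le1$. Let such a $y$ be $\delta$-critical with $\delta\le1$, say $a=u-v$ with $u\in\partial_0G(y)$ and $v\in\partial_\delta H(y)$. Then $u$, $v$, and all elements of $\partial H(y)$ have norm at most $R$. Consequently,
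\begin{align*}
G_R(y)=G(y),\qquad H_R(y)=H(y),\qquad u\in\partial G_R(y),\qquad v\in\partial_\delta H_R(y).
\end{align*}
This applies in particular to $y=\overline y$ and $\delta=0$. One of $G$ and $H$ is quadratically bounded at $\overline y$ along $M$, because they differ from $g$ and $\uh$ by functions with Lipschitz gradients. Its minorant $G_R$ or $H_R$ agrees with it at $\overline y$ and so inherits the bound. In the case of $H_R$, apply Proposition~\ref{p:EB} to $(G_R,H_R)$ and $a$. In the case of $G_R$, apply it to $(H_R,G_R)$ and $-a$. In both cases, there is $C$ such that
\begin{align}\label{eq:final}
\|y-\overline y\|^2+\dist(y,M)+|F_a(y)-F_a(\overline y)|\le C\delta
\end{align}
for all small $\delta\ge0$ and all $\delta$-critical $y$ near $\overline y$. This contains \eqref{eq:EB}.
\end{proof}

\begin{remark}[Comments on the main theorem]\leavevmode
\begin{enumerate}
\item By \eqref{eq:final} and Lemma~\ref{l:decrease}\ref{l:d2}, $\dist(y_n,M)=O(\rho^n)$. This is the square of the bound on the distance to the limit.
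\item In the setting of Theorem~\ref{t:generic}\ref{t:g1}, the $0$-critical points are isolated by \eqref{eq:final}, and they form a closed set by Lemma~\ref{l:closed}. Hence a bounded set contains only finitely many possible limits. For fixed $a$ and parameters, one factor $\rho$ serves all of them.
\item Take $\mathcal M=\{\R^d\}$ in Theorem~\ref{t:generic}\ref{t:g2}. By Alexandrov's theorem \cite[Section~6.4]{EG15}, $\uh$ is quadratically bounded along $\R^d$ outside a null set of points. So, under Assumption~\ref{a:standing} alone and for almost every $a$, a bounded sequence either converges linearly or has all cluster points of $(y_n)$ in this fixed null set.
\end{enumerate}
\end{remark}

\section{Analytical examples}\label{sec:examples}

In this section, $f=\bar h\equiv0$, $\theta=\eta=1$, and $z_0=y_0$. Every $\gamma>0$ is then admissible, and $x_{n+1}=z_n=y_n$.

\subsection{Optimality of the sublinear rates}\label{sec:power}

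Let $d=1$, $\gamma=1$, $a=0$, $\uh\equiv0$, and $g(y)=|y|^p/p$, where $p=1/(1-\lambda)>2$. The domain of $\mathcal L$ is $\{v=0\}$. There we have $\mathcal L=g(y)+qr-r^2/2$ in the independent linear coordinates $y$, $q:=u+z-x$, and $r:=y-x$. Hence $\dist(0,\partial\mathcal L)$ is at least a constant multiple of $|y|^{p-1}+|q|+|r|$, and $\mathcal L$ has KL exponent $(p-1)/p=\lambda$.

For $y_0>0$, the iteration is $y_n=y_{n+1}+y_{n+1}^{p-1}$. Thus $y_n\downarrow0$ and $y_{n+1}^{2-p}-y_n^{2-p}\to p-2$. So $y_n$ has exact order $n^{-1/(p-2)}=n^{-(1-\lambda)/(2\lambda-1)}$, and $F(y_n)$ has exact order $n^{-1/(2\lambda-1)}$. This example also shows that the null set in Theorem~\ref{t:generic} can be nonempty.

\subsection{Arbitrarily slow convergence without stratifiability}

\begin{theorem}[No generic rate in general]\label{t:slow}
Let $(r_n)$ be any positive sequence tending to $0$. There are finite convex functions $g,\uh$ on $\R^2$ with $F=g-\uh$ strongly convex, a stepsize $\gamma>0$, and a set $\mathcal A\subseteq\R^2$ of positive measure with the following property. For every $a\in\mathcal A$, some sequence $(y_n)$ generated by Algorithm~\ref{algo} converges to the minimizer $\overline y$ of $F_a$ and satisfies
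\begin{align*}
\limsup_{n\to+\infty}\frac{\|y_n-\overline y\|}{r_n}=+\infty.
\end{align*}
\end{theorem}
\begin{proof}
We construct $F$ through its conjugate $\psi$. The gradient of $\psi$ will be constant on many thin parallelograms, and the subgradients can be kept on these for a long time.

\emph{Step 1: The functions.} Start from $[0,1]$ and, at generation $k\ge1$, remove from each remaining interval its central open gap of length $8^{-k}$. The $2^k$ remaining intervals have length $l_k\ge\frac56\,2^{-k}$, and the limit set $\mathcal C$ has measure $\frac56$. Let $\beta_k$ be the function with Lipschitz derivative that vanishes on $(-\infty,0]$ and whose second derivative is $1$ on the gaps of generation $k$, $-1$ on $(1,1+2^{k-1}8^{-k})$, and $0$ elsewhere. Then $|\beta_k|,|\beta_k'|,|\beta_k''|\le1$.

Let $m_1:=1$ and $m_{n+1}:=2^{-n-3}m_n$. The grids $\Lambda_n:=m_n\mathbb Z$ increase with $n$. Let $A\colon\R\to\R$ be a convex function with right derivative
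\begin{align*}
A'_+(s)=2s+\sum_{n\ge1}2^{-n}m_n\lfloor s/m_n\rfloor.
\end{align*}
Set $N_0:=1$. Given $N_{k-1}$, let $\zeta_k(s):=\varepsilon_k\sin^2(\pi s/m_{N_{k-1}})$, with $\varepsilon_k>0$ so small that $|\zeta_k|,|\zeta_k'|,|\zeta_k''|\le2^{-k}$. Then choose an integer $N_k$ with
\begin{align}\label{eq:Nk}
N_k\ge N_{k-1}+3k+1\qquad\text{and}\qquad k\,r_{N_k}\le\tfrac12\varepsilon_k256^{-k}.
\end{align}
Define
\begin{align*}
B(s,t):=\dist(t,[0,1])^2+\sum_{k\ge1}\zeta_k(s)\beta_k(t),\qquad\psi(p,t):=\max_{s\in\R}\big(ps-A(s)+B(s,t)\big).
\end{align*}
The function $B$ is convex in $t$, has Lipschitz gradient, and satisfies $|B_{ss}|,|B_{st}|\le1$. So $\psi$ is convex, and $A-B(\cdot,t)$ is $1$-convex. The maximizer $s=S(p,t)$ is therefore unique, is Lipschitz in $(p,t)$, and is characterized by
\begin{align}\label{eq:S}
p+B_s(s,t)\in\partial A(s).
\end{align}
The map $(p,t)\mapsto(S(p,t),B_t(S(p,t),t))$ is a Lipschitz selection of $\partial\psi$, and hence it equals $\nabla\psi$. Let $\gamma$ be a Lipschitz constant of it. Since $\psi(p,t)\ge A^*(p)+\dist(t,[0,1])^2-1$, the function $\psi$ grows superlinearly. Thus $H:=\psi^*$ is finite and $\frac1\gamma$-convex. Put
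\begin{align*}
g:=2H-\tfrac1{2\gamma}\|\cdot\|^2,\qquad\uh:=H-\tfrac1{2\gamma}\|\cdot\|^2.
\end{align*}
Then $F=H$, and $F_a$ has the minimizer $\overline y=\nabla\psi(a)$. With $v_n:=y_n^*+y_n/\gamma\in\partial H(y_n)$, Algorithm~\ref{algo} becomes the following:
\begin{align}\label{eq:dual}
\text{pick any $v_n$ with }\nabla\psi(v_n)=y_n,\qquad w_{n+1}:=\tfrac12(v_n+a),\qquad y_{n+1}=\nabla\psi(w_{n+1}).
\end{align}

We record two properties.
\begin{itemize}
\item[(P1)] If $s\in\Lambda_{N_k}$, then $B_t(s,\cdot)$ is constant on each interval of generation $k$. Indeed, $\zeta_j(s)=0$ for $j>k$, and $\beta_j'$ is constant on such an interval for $j\le k$.
\item[(P2)] For fixed $t$, every closed interval of length $4m_{n+1}$ contains a point $p$ with $S(p,t)\in\Lambda_{n+1}$. Otherwise $S(\cdot,t)$ would map the interval into a single component of $\R\setminus\Lambda_{n+1}$. On such a component, the oscillation of $\partial A-B_s(\cdot,t)$ is at most $(2+\sum_{j>n+1}2^{-j}+1)m_{n+1}<4m_{n+1}$, which contradicts \eqref{eq:S}.
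\end{itemize}

\emph{Step 2: The tilts.} Let $\mathcal A$ be the Borel set of those $a=(a_1,a_2)$ for which $a_2\in\mathcal C$ is not an endpoint of an interval of any generation and $\zeta_k(S(a))\ge\varepsilon_k4^{-k}$ for all large $k$. By the Borel--Cantelli lemma, almost every $s$ satisfies $\zeta_k(s)\ge\varepsilon_k4^{-k}$ for all large $k$. The map $S(\cdot,a_2)$ is Lipschitz and onto $\R$, so the preimage of this set of points $s$ is not null. By Fubini's theorem, $\mathcal A$ has positive measure.

Fix $a\in\mathcal A$. Let $\mathcal K$ be the set of those $k$ for which $a_2$ falls into the left subinterval at generation $k$ and into the right one at generation $k+1$. This set is infinite because $a_2$ is not an endpoint. For $k\in\mathcal K$, let $\omega_k$ be the left endpoint of the next interval of generation $k$ to the right of the one containing $a_2$. Then $\omega_k\downarrow a_2$ along $\mathcal K$, and
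\begin{align*}
8^{-k}\le\omega_k-a_2\le8^{-k}+l_{k+1}\le l_k.
\end{align*}
Hence $I_k:=[\omega_k,2\omega_k-a_2]$ lies in one interval of generation $k$.

\emph{Step 3: The sequence.} We construct $w_n=(p_n,t_n)$ obeying \eqref{eq:dual} such that $s_n:=S(w_n)\in\Lambda_n$. Choose $w_1$ with $t_1=1$ and $s_1=0$, and set $v_0:=2w_1-a$ and $y_0:=\nabla\psi(v_0)$.

Given $w_n$, let $k=k(n)$ be the least element of $\mathcal K$ with $N_k>n$. Put $t_n':=2\omega_k-a_2$ if $t_n\in I_k$, and $t_n':=t_n$ otherwise. Since $s_n\in\Lambda_n$, the set $\partial A(s_n)$ contains a closed interval $T$ of length $2^{-n}m_n$ with $p_n+B_s(s_n,t_n)\in T$. By \eqref{eq:S} and (P1), each point
\begin{align*}
v=\big(q-B_s(s_n,t_n'),\ t_n'\big),\qquad q\in T,
\end{align*}
satisfies $\nabla\psi(v)=\nabla\psi(w_n)=y_n$. As $q$ runs through $T$, the first coordinate of $\frac12(v+a)$ runs through an interval of length $2^{-n-1}m_n=4m_{n+1}$. By (P2), we can choose $v_n$ among these points so that $s_{n+1}\in\Lambda_{n+1}$.

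Let $k\in\mathcal K$. The first $n$ with $k(n)=k$ is at most $N_{k-1}$, and by induction it satisfies $\omega_k\le t_n\le1$. From then on, $t_n-a_2$ is halved at each step until $t_n\in I_k$. This takes at most $3k$ steps, and halving cannot jump over $I_k$. From the next step up to time $N_k$, we have $t_n=\omega_k$. By \eqref{eq:Nk}, it follows that $t_{N_k}=\omega_k$.

In particular, $t_n\to a_2$ and $t_n'\to a_2$. So $\|v_n-w_n\|\le2^{-n}m_n+2|t_n'-t_n|\to0$. Since $w_{n+1}-a=\frac12(w_n-a)+\frac12(v_n-w_n)$, we get $w_n\to a$ and $y_n\to\overline y$.

\emph{Step 4: The lower bound.} Let $k\in\mathcal K$ be large, $n=N_k$, and $\overline s:=S(a)$. We use the convexity of $\psi$ and then the choice $s=\overline s$ in the definition of $\psi(w_n)$:
\begin{align*}
\ip{y_n-\overline y}{w_n-a}&\ge\psi(w_n)-\psi(a)-\ip{\overline y}{w_n-a}\\
&\ge B(\overline s,\omega_k)-B(\overline s,a_2)-B_t(\overline s,a_2)(\omega_k-a_2)\\
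&=\int_{a_2}^{\omega_k}(\omega_k-t)B_{tt}(\overline s,t)\,dt\ \ge\ \tfrac12\zeta_k(\overline s)\,64^{-k}.
\end{align*}
The last inequality holds because $(\omega_k-8^{-k},\omega_k)$ is a gap of generation $k$. For large $k$, we have $\|w_n-a\|\le1$ and $\zeta_k(\overline s)\ge\varepsilon_k4^{-k}$. Then \eqref{eq:Nk} gives $\|y_{N_k}-\overline y\|\ge k\,r_{N_k}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that bounded DRFDR sequences converge linearly for almost every tilt of the objective as soon as one of the two nonsmooth terms is quadratically stratifiable. No KL property is assumed, and the other three functions need only satisfy the standing assumptions. Taking $\uh\equiv0$, the result applies to the Douglas--Rachford, Peaceman--Rachford, and Davis--Yin methods with admissible parameters and any proper lower semicontinuous $g$. Without stratifiability, no generic rate exists. For a fixed problem with a KL exponent, we have obtained the optimal rate of the objective values.

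Two questions remain. Our proof does not estimate the factor $\rho$ as a function of the tilt. Also, the slow sequences of Theorem~\ref{t:slow} use particular starting points and subgradients, and we do not know whether random choices restore a linear rate for arbitrary data.

\end{document}
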